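\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information With Renewal Updates in Cache-Updating Networks of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study age of information in finite directed networks of caches whose links are driven by independent renewal processes with finite means. Kaswan and Ulukus found the limiting expected age in trees with non-arithmetic, finite-variance inter-update times, and left general networks and arithmetic distributions open. We settle both cases. For non-arithmetic links, the age converges in distribution and in moments to the length of a shortest path with independent equilibrium weights, and a cut condition decides which moments are finite. For arbitrary links, we determine the almost sure time averages. They follow the same law when the reciprocal spans of the arithmetic links are rationally independent, and can differ otherwise. For non-arithmetic links with finite variances, we then find the best possible bounds on the expected age in terms of link means and variances, for every network. The bounds reduce to the tree formula when the path is unique. They also place the age between $1/2$ and $1+c^2$ times that of the Poisson network with the same rates, where $c$ is the largest coefficient of variation. Finally, for gossip on growing connected Cayley graphs of abelian groups, we show that the expected age is asymptotically the same for all non-arithmetic, finite-variance update laws of a given rate if and only if the degree tends to infinity.
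\end{abstract}

\section{Introduction}\label{sect:intro}

A cache that holds time-sensitive content is only as useful as its copy is recent. The age of information at a cache measures this by the time that has passed since its copy left the source. In content distribution and gossip networks, a copy can usually reach a cache along many routes, and the links on those routes are often refreshed by timers or in bursts. Neither behavior is described by a Poisson process.

Kaswan and Ulukus \cite{ku23} considered links driven by independent renewal processes. For a tree in which the inter-update time $Y_e$ of each link $e$ is non-arithmetic with finite variance, they proved that the age $X_v(t)$ at node $v$ satisfies
\begin{align}\label{eqn:tree}
\lim_{t\to\infty}\E[X_v(t)]=\sum_{e\in p}\frac{\E[Y_e^2]}{2\E[Y_e]},
\end{align}
where $p$ is the path from the source to $v$. They identified two obstacles to going further. When a node has several incoming links, the recursion for its age reads the same renewal process at several correlated times. When a distribution is arithmetic, as with periodic or slotted updates, the limit in (\ref{eqn:tree}) need not exist, and a result on time averages is needed.

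The closest earlier works are the following. For renewal updates, \cite{yates20} finds the stationary age distribution on a line, and \cite{ku23v} extends (\ref{eqn:tree}) to version age. The journal paper \cite{ku25} also treats fully connected networks, using the sparsity of the updates on each link. Recently, \cite{su26} obtained the order $\sqrt n$, in probability, for rings with finite-variance renewal gossip. Three periodic clocks in tandem on an integer grid are analyzed in \cite{sw22}. Arbitrary topologies are treated for Poisson updates in \cite{yates21,nasser22,mm24}. In particular, Maranzatto and Michelen \cite{mm24} reverse time and identify the age with a first passage percolation time with exponential weights. Outside the age literature, Jahnel, L\"uchtrath and Vu \cite{jlv24} associate a first passage model with an infection that spreads through stationary contact times on $\mathbb Z^d$. The shortest path viewpoint used below comes from these last two papers.

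In this paper, we remove both obstacles. Let $Z_e$ be independent with densities $\Pb(Y_e>z)/\E[Y_e]$. In every finite network with non-arithmetic links of finite mean, we prove that
\begin{align}\label{eqn:main}
\lim_{t\to\infty}\E[X_v(t)]=\E\Big[\min_{p}\sum_{e\in p}Z_e\Big],
\end{align}
where $p$ runs over all paths from the source to $v$. Theorem~\ref{thm:main} also gives the limit law and the exact condition for (\ref{eqn:main}) to be finite. It further gives the almost sure time averages for any mixture of arithmetic and non-arithmetic links, for which even (\ref{eqn:tree}) can fail.

We then ask how much of the dependence on variance in (\ref{eqn:tree}) survives. Theorem~\ref{thm:range} finds, in each network, the infimum and supremum of (\ref{eqn:main}) for given link means and variances. As a result, every order-of-growth law for the expected age of Poisson networks holds for non-arithmetic renewal networks with bounded coefficients of variation. Theorem~\ref{thm:detour} shows that the effect of a bounded coefficient of variation disappears, uniformly in the network size, when all links have many short detours and very short inter-update times are rare. For gossip on Cayley graphs of abelian groups, Theorem~\ref{thm:gossip} shows that the update law becomes irrelevant exactly when the degree diverges. We close with exact numerical examples.

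\section{Model and Notations}\label{sect:model}

The network is a finite directed graph, possibly with cycles and parallel links. Node $0$ is the source. We fix a node $v\neq0$ that is reachable from it, and write $\cP$ for the set of simple paths from $0$ to $v$. A \emph{cut} is a set of links that meets every path in $\cP$.

Link $e$ updates at times $T^e_k=\phi_e+Y^e_1+\dots+Y^e_k$, $k\ge0$, where $\phi_e\geq0$ is a fixed offset. The $Y^e_k$ are i.i.d.\ copies of a positive variable $Y_e$ with mean $\mu_e<\infty$ and variance $\sigma_e^2\le\infty$. Different links are independent. The link is \emph{arithmetic} if $Y_e\in d\mathbb Z$ almost surely for some $d>0$, and the largest such $d$ is its span $d_e$. For other links we set $d_e=0$.

When link $(i,j)$ updates, node $j$ keeps the fresher of the packets at $i$ and $j$. The source always has age zero, and all ages are zero at time $0$. Transfers take no time, so a packet can cross several links that update at the same instant. The model of \cite{ku23} has $\phi_e=0$.

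We call $f:\mathbb R\to\mathbb R$ a \emph{lag map} if it is nondecreasing and $f(x)\ge x$. Given one lag map for each link, define
\begin{align}
\Gamma[f]=\min_{(e_1,\dots,e_k)\in\cP}f_{e_1}\circ\dots\circ f_{e_k}(0).
\end{align}
Removing a cycle from a walk cannot increase the composition, so the minimum may equally be taken over walks.

A \emph{configuration} $\omega=(\omega_e)$ is a family of closed subsets of $\mathbb R$ that are unbounded below. It defines
\begin{align}
f^\omega_e(x)=-\max\{s\in\omega_e:s\le -x\},\quad \Psi(\omega)=\Gamma[f^\omega].
\end{align}
A \emph{chain} is a sequence $t_1\le\dots\le t_k$ with $t_i\in\omega_{e_i}$ along a path in $\cP$. Thus $-\Psi(\omega)$ is the latest starting time of a chain that ends by time $0$. The actual network has $\omega_e=(-\infty,0]\cup\{T_k^e:k\ge0\}$, where the half-line encodes the initial condition. The packet at $v$ is the freshest one that some chain has delivered, so
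\begin{align}\label{eqn:pathwise}
X_v(t)=\Psi(\omega-t),\qquad f_e^{\omega-t}(x)=x+A_e(t-x).
\end{align}
Here $A_e(s)$ is the distance from $s$ back to the last point of $\omega_e$.

Let $Z_e$ be independent with the equilibrium densities $\Pb(Y_e>z)/\mu_e$, $z\ge0$, and let
\begin{align}
D_v=\min_{p\in\cP}\sum_{e\in p}Z_e .
\end{align}
Throughout, the $U_e$ are independent and uniform on $[0,1]$. We use the standard representation
\begin{align}\label{eqn:sizebias}
Z_e=U_e\hat Y_e,\qquad \E[\hat Y_e]=\mu_e+\sigma_e^2/\mu_e,
\end{align}
where $\hat Y_e$ is independent of $U_e$ and has the size-biased law $y\,\Pb(Y_e\in dy)/\mu_e$.

Arithmetic links never forget their phases. Take $t$ uniform on $[0,s]$ and let $s\to\infty$. By Weyl's equidistribution theorem, the vector of phases $(t-\phi_e)\bmod d_e$ of the arithmetic links has a limit law. Let $\Theta=(\Theta_e)$ have this law and be independent of the $Z_e$. Put $g_e(x)=x+Z_e$ if $d_e=0$, and otherwise
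\begin{align}\label{eqn:g}
g_e(x)=x+\big((\Theta_e-x)\bmod d_e\big)+d_e\lfloor Z_e/d_e\rfloor .
\end{align}
These are lag maps, and we define $\tilde D_v=\Gamma[g]$. Since $|g_e(x)-x-Z_e|\le d_e$, we have
\begin{align}\label{eqn:close}
|\tilde D_v-D_v|\le\textstyle\sum_e d_e .
\end{align}

\section{Age in Networks with Arbitrary Structure}\label{sect:general}

\subsection{Two-Path Network}

Suppose link $a$ joins the source to node $1$, and two parallel links $b$ and $b'$ join node $1$ to node $2$. With the lag maps in (\ref{eqn:pathwise}),
\begin{align}
X_2(t)&=\min\{f_a(f_b(0)),f_a(f_{b'}(0))\}\nonumber\\
&=f_a\big(\min\{f_b(0),f_{b'}(0)\}\big).
\end{align}
The first line reads link $a$ at two times, and the readings are correlated. By monotonicity only one reading matters, and its time does not depend on link $a$. The same holds for every link of every network.

\begin{lemma}\label{lem:replace}
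Let $f=(f_e)$ and $f'=(f'_e)$ each be a family of independent random lag maps. Suppose that constants $C_e\ge1$ satisfy $\Pb(f_e(x)>y)\le C_e\Pb(f'_e(x)>y)$ for all $e,x,y$. Then, for all $y$,
\begin{align}
\Pb(\Gamma[f]>y)\le\Big(\prod_eC_e\Big)\Pb(\Gamma[f']>y).
\end{align}
In particular, if $f_e(x)$ and $f'_e(x)$ have the same law for each $e$ and $x$, then so do $\Gamma[f]$ and $\Gamma[f']$.
\end{lemma}

\begin{Proof}
Take the two families independent. Fix a link $e=(i,j)$ that lies on a path in $\cP$, and condition on the maps of all other links. Using only paths that avoid $e$, let $x_e$ be the least composition from $j$ to $v$ evaluated at $0$, and let $\psi(z)$ be the least composition from $0$ to $i$ evaluated at $z$. The empty path acts as the identity. Let $b\le\infty$ be the least value of a path in $\cP$ that avoids $e$. Then
\begin{align}
\Gamma[f]=\min\{b,\psi(f_e(x_e))\}.
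\end{align}
None of $b$, $\psi$ and $x_e$ depends on $f_e$, and $\psi$ is nondecreasing. Hence $\{\Gamma[f]>y\}=\{f_e(x_e)\in I\}$, where $I$ is empty, all of $\mathbb R$, or an upper half-line. The hypothesis extends from open to closed half-lines by taking limits. So the probability of this event is at most $C_e$ times its value after $f_e$ is replaced by $f'_e$. Replace the maps one link at a time.
\end{Proof}

\subsection{General Network}

We compare the network with a stationary one. A small shift of one link can break a chain, and ties between arithmetic links can have positive probability. We therefore allow only shifts that preserve such ties.

Divide the links into \emph{classes}. Each non-arithmetic link is a class of its own, and two arithmetic links are in the same class if the ratio of their spans is rational. For an arithmetic class $\alpha$, let $L_\alpha$ be a common multiple of its spans. Let $\xi=(\xi_\alpha)$ have the Haar law on the closure of the group $\{(t\bmod L_\alpha)_\alpha:t\in\mathbb R\}$. By Weyl's theorem we may take $\Theta_e=(\xi_\alpha-\phi_e)\bmod d_e$ for $e\in\alpha$.

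For non-arithmetic $e$, let $\omega^*_e$ be a two-sided stationary renewal process with gaps distributed as $Y_e$. For arithmetic $e\in\alpha$, let $\omega_e^*=\omega_e^0-\xi_\alpha$. Here $\omega_e^0$ is the two-sided renewal process on $\phi_e+d_e\mathbb Z$ whose law is invariant under a shift by $d_e$. All these processes and $\xi$ are independent.

The configuration $\omega^*$ is stationary. Indeed, a time shift rotates $\xi$ and moves each $\omega^0_e$ by a multiple of $L_\alpha$. The distance from a lattice site back to the last point of $\omega^0_e$ equals $kd_e$ with probability $d_e\Pb(Y_e>kd_e)/\mu_e$, which is the law of $d_e\lfloor Z_e/d_e\rfloor$. Thus, given $\xi$, the maps $f_e^{\omega^*}$ are independent and $f_e^{\omega^*}(x)$ has the law of $g_e(x)$. Applying Lemma~\ref{lem:replace} given $\xi$ yields
\begin{align}\label{eqn:statlaw}
\Psi(\omega^*)\overset{d}{=}\tilde D_v .
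\end{align}
For $u=(u_\alpha)$, we write $\omega+u$ for the configuration in which all links of class $\alpha$ are shifted by $u_\alpha$.

\begin{lemma}\label{lem:stable}
For $0<\epsilon<1/2$ there are nonnegative measurable functionals $\Psi^\pm_\epsilon$ of locally finite configurations such that
\begin{align}\label{eqn:envelope}
\Psi^-_\epsilon(\omega)\le\Psi(\omega+u)\le\Psi_\epsilon^+(\omega)
\end{align}
whenever all $|u_\alpha|\le\epsilon$. As $\epsilon\to0$, $\Psi_\epsilon^\pm(\omega^*)\to\Psi(\omega^*)$ almost surely. All the $\Psi_\epsilon^\pm(\omega^*)$ are bounded by one variable that is stochastically at most $D_v$ plus a constant.
\end{lemma}

\begin{Proof}
We have $f_e^{\omega+u}(x)=f_e^\omega(x+u_\alpha)-u_\alpha\le f_e^\omega(x+1)+1$. Let $\bar\Psi(\omega)$ be the value of $\Gamma$ at these larger maps, so that $\Psi(\omega+u)\le\bar\Psi(\omega)$. By Lemma~\ref{lem:replace} given $\xi$, the variable $\bar\Psi(\omega^*)$ is stochastically at most $D_v+\sum_e(d_e+2)$.

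Call $\omega$ \emph{$\epsilon$-separated} if, within $[-\Psi(\omega)-1,1]$, every point is more than $2\epsilon$ away from $0$ and from the points of other classes. In that case, the shift by $u$ preserves the signs of these points and their order, including ties. An optimal chain of $\omega$ remains a chain, so $\Psi(\omega+u)\le\Psi(\omega)+\epsilon$. An optimal chain of $\omega+u$ then comes from points of $\omega$ in $[-\Psi(\omega)-2\epsilon,\epsilon]$. Shifting it back gives $\Psi(\omega)\le\Psi(\omega+u)+\epsilon$.

Set $\Psi^\pm_\epsilon=\Psi\pm\epsilon$ on $\epsilon$-separated configurations. Elsewhere set $\Psi_\epsilon^-=0$ and $\Psi^+_\epsilon=\bar\Psi$. Then (\ref{eqn:envelope}) holds, and $0\le\Psi^\pm_\epsilon\le\bar\Psi+1$.

For distinct arithmetic classes, $L_\alpha/L_{\alpha'}$ is irrational, so $\xi_\alpha$ and $\xi_{\alpha'}$ are independent and uniform. A non-arithmetic link is independent of the others and almost surely misses any given time. Hence, almost surely, $\omega^*$ has no point at $0$ and no coincidence between classes. It is therefore $\epsilon$-separated for all small $\epsilon$.
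\end{Proof}

We use the classical coupling theorem for random walks \cite{lr96}, \cite[Ch.~2]{thorisson00}, in the following form. Consider two renewal sequences with the same gap distribution and arbitrary starting points. If the distribution is non-arithmetic, then for any $\epsilon>0$ they can be coupled so that, after a finite random time, one is a translate of the other by at most $\epsilon$. If it has span $d$ and the starting points differ by a multiple of $d$, they can be coupled so that they eventually coincide.

\begin{lemma}\label{lem:couple}
For $0<\epsilon<1/2$, the network can be coupled with $\omega^*$ so that, for finite random times $\tau$ and $R$ and all $t\ge R$,
\begin{align}\label{eqn:sandwich}
\Psi_\epsilon^-(\omega^*+\tau-t)\le X_v(t)\le\Psi_\epsilon^+(\omega^*+\tau-t).
\end{align}
If no link is arithmetic, we can take $\tau=0$.
\end{lemma}

\begin{Proof}
Condition on $\xi$. By the definition of its support, there are a rational $\tau$ and numbers $|u_\alpha|\le\epsilon$ with $\tau+u_\alpha-\xi_\alpha\in L_\alpha\mathbb Z$ for every arithmetic class. Take the first such $\tau$ in a fixed enumeration that starts at $0$.

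For arithmetic $e\in\alpha$, the set $\omega^*_e+\tau+u_\alpha$ is a renewal process on $\phi_e+d_e\mathbb Z$. We couple it to coincide eventually with $\omega_e$. For non-arithmetic $e$, we couple $\omega_e^*+\tau$ with $\omega_e$ up to a translation by at most $\epsilon$, and this translation defines $u_\alpha$ for its class. These couplings are made independently given $\xi$, so both $\omega$ and $\omega^*$ have the correct joint laws.

Now $\omega$ and $\omega^*+\tau+u$ agree after some time $R_0>0$. Some chain starts after $R_0$ and ends at a finite time $R$. For $t\ge R$, the optimal chains of both configurations start after $R_0$. Hence $X_v(t)=\Psi(\omega^*+\tau+u-t)$, and (\ref{eqn:envelope}) applies.
\end{Proof}

\begin{theorem}\label{thm:main}
Consider any finite network with independent renewal links of finite mean, and let $r>0$.

(a) If no link is arithmetic, then $X_v(t)\to D_v$ in distribution and $\E[X_v(t)^r]\to\E[D_v^r]\in(0,\infty]$.

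(b) For arbitrary links, if $h$ is bounded and continuous or $h(x)=x^r$, then almost surely
\begin{align}\label{eqn:timeavg}
\lim_{t\to\infty}\frac1t\int_0^th(X_v(s))\,ds=\E[h(\tilde D_v)].
\end{align}

(c) If the numbers $1/d_e$ of the arithmetic links are linearly independent over $\mathbb Q$, then $\tilde D_v\overset{d}{=}D_v$. For every list of spans that violates this condition, there are a network with these spans and offsets for which the two laws differ.

(d) Each of $\E[D_v^r]$ and $\E[\tilde D_v^r]$ is finite if and only if, for every cut $\mathcal C$,
\begin{align}\label{eqn:cut}
\int_0^\infty x^{r-1}\prod_{e\in\mathcal C}\Pb(Z_e>x)\,dx<\infty .
\end{align}
\end{theorem}

\begin{Proof}
Let $h\ge0$ be continuous and nondecreasing. Assume first that $h$ is bounded, or that $h(x)=x^r$ and $\E[D_v^r]<\infty$. By Lemma~\ref{lem:stable}, (\ref{eqn:statlaw}) and dominated convergence,
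\begin{align}\label{eqn:squeeze}
\lim_{\epsilon\to0}\E[h(\Psi^\pm_\epsilon(\omega^*))]=\E[h(\tilde D_v)].
\end{align}

\emph{Part (a).} Here $\tilde D_v=D_v$ and $\tau=0$. Let $h$ be bounded. Since $\Pb(R>t)\to0$ and $\omega^*$ is stationary, (\ref{eqn:sandwich}) places every limit point of $\E[h(X_v(t))]$ between the two expectations on the left of (\ref{eqn:squeeze}). This proves convergence in distribution.

For moments, let $n_e<\infty$ bound the expected number of updates of link $e$ in any interval of length one. If $y\ge\phi_e+1$, the event $A_e(s)>y$ requires an update before $s-y$ whose following gap extends past $s$. Grouping the updates into unit intervals gives
\begin{align}
\Pb(A_e(s)>y)&\le n_e\sum_{j\ge0}\Pb(Y_e>y+j)\nonumber\\
&\le n_e\mu_e\,\Pb(Z_e>y-1).
\end{align}
Hence $\Pb(A_e(s)>y)\le C_e\Pb(Z_e+\phi_e+1>y)$ for all $s$ and $y$, with $C_e=\max\{1,n_e\mu_e\}$. By (\ref{eqn:pathwise}) and Lemma~\ref{lem:replace}, there are constants $C$ and $b$, independent of $t$, such that
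\begin{align}\label{eqn:UI}
\Pb(X_v(t)>y)\le C\,\Pb(D_v+b>y).
\end{align}
So $X_v(t)^r$ is uniformly integrable if $\E[D_v^r]<\infty$. If $\E[D_v^r]=\infty$, Fatou's lemma gives the claim.

\emph{Part (b).} Let $\Lambda^-$ and $\Lambda^+$ be the lower and upper limits of the average in (\ref{eqn:timeavg}). By Birkhoff's theorem, the time averages of $h(\Psi^\pm_\epsilon(\omega^*-s))$ converge almost surely, and the limits have means $\E[h(\Psi_\epsilon^\pm(\omega^*))]$. The finite times $\tau$ and $R$ do not affect these limits. Thus (\ref{eqn:sandwich}) gives
\begin{align}
\E[h(\Psi^-_\epsilon(\omega^*))]\le\E[\Lambda^-]\le\E[\Lambda^+]\le\E[h(\Psi^+_\epsilon(\omega^*))].
\end{align}
By (\ref{eqn:squeeze}), $\Lambda^-=\Lambda^+=:\Lambda$ almost surely, and $\E[\Lambda]=\E[h(\tilde D_v)]$.

To see that $\Lambda$ is constant, let $\mathcal F_k$ be generated by the first $k$ gaps of every link. Deleting the updates before $T^e_k$ on each link does not change $X_v(t)$ for large $t$. Given $\mathcal F_k$, what remains is a network of the same kind with offsets $T_k^e$. For arithmetic links, $T^e_k\equiv\phi_e\pmod{d_e}$, so the law of $\tilde D_v$ is unchanged. Therefore $\E[\Lambda\mid\mathcal F_k]=\E[h(\tilde D_v)]$ for every $k$. Martingale convergence now gives (\ref{eqn:timeavg}).

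A countable family of bounded nondecreasing $h$ determines weak convergence, so (\ref{eqn:timeavg}) extends to all bounded continuous $h$. If $\E[D_v^r]=\infty$, use $\min\{x^r,K\}$, let $K\to\infty$, and apply (\ref{eqn:close}).

\emph{Part (c).} Under rational independence, the $\Theta_e$ are independent and uniform, so the $g_e$ are independent. For arithmetic $e$, the density of $Z_e$ is constant on each interval $[kd_e,(k+1)d_e)$. Hence $g_e(x)$ has the law of $x+Z_e$, and Lemma~\ref{lem:replace} gives $\tilde D_v\overset{d}{=}D_v$.

Conversely, suppose that $\sum_ek_e/d_e=0$ for integers $k_e$ that are not all zero. Join $0$ to $v$ by parallel links with $Y_e=d_e$, so that $\tilde D_v=\min_e\Theta_e$. Regard $\Pb(\tilde D_v>x)$ as a periodic function of the offsets. Since $\exp(2\pi i\sum_ek_et/d_e)=1$ for all $t$, its Fourier coefficient at $(k_e)$ has modulus
\begin{align}
\prod_e\Big|\int_{x/d_e}^1e^{2\pi ik_ez}\,dz\Big| .
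\end{align}
This is nonzero for small $x>0$. So the law of $\tilde D_v$ depends on the offsets, while that of $D_v$ does not.

\emph{Part (d).} Let $D'=\min_{p\in\cP}\max_{e\in p}Z_e$. Then $D_v$ lies between $D'$ and the number of links times $D'$. Moreover, $D'>x$ exactly when all links of some cut have $Z_e>x$. So $\Pb(D'>x)$ lies between the maximum and the sum, over cuts, of the products in (\ref{eqn:cut}). Integrate against $x^{r-1}$ and use (\ref{eqn:close}).
\end{Proof}

On a tree, part (a) with $r=1$ is (\ref{eqn:tree}). With several paths, a finite variance is no longer needed. Suppose that every cut has at least $k$ links and that $\E[Y_e^{1+1/k}]<\infty$ for all $e$. Then $\E[Z_e^{1/k}]<\infty$. Markov's inequality bounds $k-1$ of the factors in (\ref{eqn:cut}) by $O(x^{-1/k})$ each, and so the integral is finite for $r=1$. The exponent $1+1/k$ cannot be lowered, as $k$ parallel links with $\Pb(Y_e>y)\sim y^{-1-1/k}$ show.

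The theorem also extends the version age formula of \cite{ku23v}. Let no link be arithmetic and let $\E[D_v]<\infty$. Let versions be created by an independent non-arithmetic renewal process $N$ with mean gap $\mu_0<\infty$. The version age is then $N(t)-N(t-X_v(t))$. By Blackwell's theorem and monotonicity, $\E[N(t)-N(t-x)]\to x/\mu_0$ locally uniformly in $x$, and this expectation is $O(1+x)$ uniformly in $t$. With (\ref{eqn:UI}), the expected version age converges to $\E[D_v]/\mu_0$.

\section{Dependence on the Update Distributions}\label{sect:dependence}

In this section, all links are non-arithmetic with finite variance, so $\E[D_v]$ is the limiting expected age. For a vector $\bm\nu$ of positive numbers, define
\begin{align}
\Phi(\bm\nu)=\E\Big[\min_{p\in\cP}\sum_{e\in p}\nu_eU_e\Big].
\end{align}
By Theorem~\ref{thm:main}, this is the time-average age under periodic updates with periods $\nu_e$, if the rates $1/\nu_e$ are rationally independent. We write $\Pi$ for the value of $\E[D_v]$ when every link is Poisson with the same mean $\mu_e$.

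\subsection{Given Means and Variances}

Let $\cB$ be the set of links that lie on every path in $\cP$, and let $\hat\mu_e=\mu_e+\sigma_e^2/\mu_e$. The upper bound below uses the concavity of a shortest path length in its weights, as in van den Berg and Kesten \cite{vdbk93}.

\begin{theorem}\label{thm:range}
In every network with non-arithmetic, finite-variance links,
\begin{align}\label{eqn:range}
\Phi(\bm\mu)+\sum_{e\in\cB}\frac{\sigma_e^2}{2\mu_e}\le\E[D_v]\le\Phi(\hat{\bm\mu}).
\end{align}
For every network and all positive means and variances, the two sides are the infimum and the supremum of $\E[D_v]$ over non-arithmetic distributions with these moments. They are equal if and only if $\cP$ contains a single path.
\end{theorem}

\begin{Proof}
Write $D_v=\sum_{e\in\cB}Z_e+D''$, where $D''=\min_p\sum_{e\in p\setminus\cB}Z_e$. The density of $Z_e$ is at most $1/\mu_e$, so $Z_e$ is stochastically at least $\mu_eU_e$. Use this in $D''$, and use $\E[Z_e]=\mu_e/2+\sigma_e^2/(2\mu_e)$ on $\cB$. This gives the lower bound. For the upper bound, substitute (\ref{eqn:sizebias}), condition on the $U_e$, and apply Jensen's inequality to the $\hat Y_e$.

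For sharpness, take $0<s<\mu_e/\sigma_e$ and let
\begin{align}\label{eqn:twopoint}
Y_e=\begin{cases}\mu_e-\sigma_es&\text{with probability }1/(1+s^2),\\ \mu_e+\sigma_e/s&\text{otherwise.}\end{cases}
\end{align}
This has the required moments. The ratio of its two values is strictly monotone in $1/s$ up to a single turning point, so it is irrational, and $Y_e$ is non-arithmetic, for all but countably many $s$.

As $s\uparrow\mu_e/\sigma_e$ on each link, $\hat Y_e$ stays bounded and tends to $\hat\mu_e$ in probability. Hence $\E[D_v]\to\Phi(\hat{\bm\mu})$.

Now let $s\downarrow0$ on all links. Each $\hat Y_e$ takes its larger value, which is $O(1/s)$, with probability $O(s)$. If no link outside $\cB$ does so, then $D''\le\min_p\sum_{e\in p\setminus\cB}\mu_eU_e$. If exactly one does, some path avoids it and $D''=O(1)$, so this case contributes $O(s)$ to $\E[D'']$. Two or more do so with probability $O(s^2)$, which also contributes $O(s)$. Thus $\E[D_v]$ tends to the lower bound.

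Finally, the two sides of (\ref{eqn:range}) differ by the increase in $\E[\min_p\sum_{e\in p\setminus\cB}\nu_eU_e]$ from $\bm\nu=\bm\mu$ to $\bm\nu=\hat{\bm\mu}$. This is zero if the path is unique. Otherwise every path has a link outside $\cB$, and the increase is positive.
\end{Proof}

So a formula in terms of means and variances alone, such as (\ref{eqn:tree}), exists exactly when the path is unique. The lower bound also confirms the suggestion in \cite{ku23} that constant intervals are best. If the rates are rationally independent, periodic updates achieve $\Phi(\bm\mu)$ and no non-arithmetic choice does better.

\begin{corollary}\label{cor:poisson}
If, in addition, $\sigma_e\le c\mu_e$ for all links, then
\begin{align}
\tfrac12\Pi\le\E[D_v]\le(1+c^2)\Pi .
\end{align}
For every $c>0$, both constants are the best possible.
\end{corollary}

\begin{Proof}
Theorem~\ref{thm:range} gives $\Phi(\bm\mu)\le\E[D_v]\le(1+c^2)\Phi(\bm\mu)$. For Poisson links it gives $\Phi(\bm\mu)\le\Pi\le2\Phi(\bm\mu)$. Combining these proves the bounds. A single link with vanishing variance approaches the ratio $1/2$. For $k$ parallel links of mean one, $\Pi=1/k$, while the supremum in Theorem~\ref{thm:range} is $(1+c^2)/(k+1)$. Let $k\to\infty$.
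\end{Proof}

The constants do not depend on the network. Thus the orders of growth of the expected age found for Poisson gossip in \cite{yates21,bbu22,mm24} carry over to these renewal links, which need not be identically distributed.

\subsection{Networks with Many Detours}

For a link $e=(i,j)$, let $\Phi_e(\bm\mu)$ be the expected length of a shortest path from $i$ to $j$ under the weights $(\mu_{e'}U_{e'})$. Define
\begin{align}
\beta=\max_e\Phi_e(\bm\mu)/\mu_e .
\end{align}
Suppose that each link $e$ has $k$ link-disjoint detours from its tail to its head, each made of at most $\ell$ links with means at most $\mu_e$. Then
\begin{align}\label{eqn:beta}
\beta\le\ell(k+1)^{-1/\ell}.
\end{align}
Indeed, the length of each detour is stochastically at most $\ell\mu_eU^{1/\ell}$ with $U$ uniform. The minimum of $k$ uniforms has mean $1/(k+1)$, and Jensen's inequality gives (\ref{eqn:beta}).

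It is known for particular dense graphs that first passage times depend on the weights only through their density at zero \cite{janson99,martinsson15}. The next theorem gives a bound of this kind in any network. Its proof uses sprinkling, a standard device of percolation theory \cite{aks82}.

\begin{theorem}\label{thm:detour}
Let $\sigma_e\le c\mu_e$ for all $e$, and put $M=4(1+c^2)$. Suppose that $M\beta<\delta\le1/2$ and that $\eta=\max_e\Pb(Y_e\le\delta\mu_e)\le1/2$. Then
\begin{align}
\Phi(\bm\mu)\le\E[D_v]\le\frac{\Phi(\bm\mu)}{(1-\eta)(1-M\beta/\delta)} .
\end{align}
\end{theorem}

\begin{Proof}
The lower bound follows from (\ref{eqn:range}). For the upper bound, we first express $W_e=Z_e/\mu_e$ in terms of a uniform variable. Its density lies in $[1-\eta,1]$ on $[0,\delta]$, so $\rho=\Pb(W_e\le\delta)$ lies in $[(1-\eta)\delta,\delta]$. In particular, $\delta\le2\rho$ and $1-\rho\ge1/2$.

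Given $W_e>\delta$, the excess $W_e-\delta$ has the equilibrium law of $Y_e/\mu_e-\delta$ conditioned to be positive. By (\ref{eqn:sizebias}), it is a uniform variable times an independent variable $S_e$, where
\begin{align}
\E[S_e]=2\E[W_e-\delta\mid W_e>\delta]\le\frac{1+c^2}{1-\rho}.
\end{align}
We can therefore realize $W_e$ as its quantile function at $U_e$ when $U_e\le\rho$, and as $\delta+S_e(U_e-\rho)/(1-\rho)$ otherwise. Let $w_e(z)=\E[W_e\mid U_e=z]$. It is at most $z/(1-\eta)$ for $z\le\rho$, and at most $2\rho+M(z-\rho)$ for $z>\rho$. Hence
\begin{align}
w_e(z)&\le z/(1-\eta)&&\text{for }z\le(1-\eta)\delta,\label{eqn:wsmall}\\
w_e(z)&\le Mz&&\text{for all }z.\label{eqn:wall}
\end{align}
Jensen's inequality, applied to the $S_e$, gives
\begin{align}\label{eqn:jensen}
\E[D_v]\le\E\Big[\min_{p\in\cP}\sum_{e\in p}\mu_ew_e(U_e)\Big].
\end{align}

Set $\epsilon=M\beta/\delta$, and take two independent families of uniforms $(U'_e)$ and $(U''_e)$. By a union bound, the minimum in (\ref{eqn:sprinkle}) is at most $z$ with probability at most $z$. So we can realize the independent uniforms $U_e$ with
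\begin{align}\label{eqn:sprinkle}
U_e\le\min\{U_e'/(1-\epsilon),\,U''_e/\epsilon\}.
\end{align}

Let $\gamma\in\cP$ be a shortest path for the weights $\mu_eU'_e$, and put $q=(1-\epsilon)(1-\eta)$. We turn $\gamma$ into a walk whose cost in (\ref{eqn:jensen}) is small. If $e\in\gamma$ has $U'_e\le q\delta$, keep it. By (\ref{eqn:wsmall}) and (\ref{eqn:sprinkle}), its cost is at most $\mu_eU_e'/q$. Otherwise, replace $e$ by a shortest path between its ends for the weights $(\mu_{e'}U''_{e'})$. By (\ref{eqn:wall}) and (\ref{eqn:sprinkle}), the expected cost of this detour given $(U'_e)$ is at most
\begin{align}
(M/\epsilon)\beta\mu_e=\delta\mu_e<\mu_eU'_e/q .
\end{align}
The resulting walk from $0$ to $v$ has expected cost at most $\Phi(\bm\mu)/q$, and it contains a path in $\cP$ of no greater cost.
\end{Proof}

\subsection{Gossip Networks}

We use the rates of \cite{yates21}. Take a connected $\kappa$-regular graph on $n$ nodes. Each edge gives two opposite links with mean $\kappa/\lambda$, and the source has a link with mean $n/\lambda$ to every node. A \emph{shape} is a positive non-arithmetic variable $Y$ with mean one and finite variance. The network has shape $Y$ if $Y_e\overset{d}{=}\mu_eY$ for all links.

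\begin{theorem}\label{thm:gossip}
Consider a sequence of connected Cayley graphs of finite abelian groups with $n\to\infty$. Then $\E[D_v]/\Pi\to1$ for every fixed shape if and only if $\kappa\to\infty$.
\end{theorem}

\begin{Proof}
We may take $\lambda=1$. Suppose that $\kappa\to\infty$. For a generator $s$, the link from $x$ to $x+s$ has the detours
\begin{align}
x\to x+a\to x+a+s\to x+s,
\end{align}
one for each generator $a\ne\pm s$. Only the first links have tail $x$, and among the other links only the last have head $x+s$. So these detours are link-disjoint, and there are at least $\kappa-2$ of them. The source link to $x$ has $\kappa$ link-disjoint detours through the neighbors of $x$. By (\ref{eqn:beta}), $\beta\le3(\kappa-1)^{-1/3}\to0$.

Take $\delta=\sqrt\beta$. Then $\eta=\Pb(Y\le\delta)\to0$, and Theorem~\ref{thm:detour} gives $\E[D_v]/\Phi(\bm\mu)\to1$. The same holds for the exponential shape, so $\E[D_v]/\Pi\to1$.

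Conversely, suppose that $\kappa\le\kappa_0$ along a subsequence. Let $V_r$ be the graph ball of radius $r$ around $v$. As in \cite{mm24}, let $m$ be the least integer with $m|V_m|\ge n$. Bounded degree forces $m\to\infty$. Taking the best source link into $V_m$, followed by at most $m$ gossip links, shows that
\begin{align}\label{eqn:poissonupper}
\Pi\le(\kappa_0+1)m .
\end{align}

Put $K=4(\kappa_0+1)$, $J=8K$ and $r=\lfloor m/(3J)\rfloor$, and let $m$ be large. Since $|V_{m-1}|<n/(m-1)\le n$, some node is at distance $m$ from $v$. On a shortest graph path to it, take the nodes at distances $0,2r+1,\dots,(J-1)(2r+1)$ from $v$. As $J(2r+1)\le m$, their balls of radius $r$ are disjoint and lie in $V_{m-1}$. These balls have equal sizes, so $|V_r|\le2n/(Jm)$.

A source weight has density at most $1/n$. Hence the probability that some source link into $V_r$ has weight at most $Km$ is at most $2K/J=1/4$.

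Every path whose source link enters outside $V_r$ ends with $r$ distinct gossip links, and there are at most $\kappa_0^r$ such endings. Their weights are independent copies of $\kappa W$, where $W$ has the equilibrium law of $Y$. Let $\theta=1/(4JK)$, so that $\theta Km\le r$. By Chernoff's bound, the probability that some ending has weight at most $Km$ is at most
\begin{align}\label{eqn:chernoff}
\big(\kappa_0\,\E[\exp(1-\theta W)]\big)^r .
\end{align}
The shapes in (\ref{eqn:twopoint}) with variance $c^2$ can make $W$ arbitrarily close in law to a uniform variable on $[0,1+c^2]$. Taking $c$ large, we can thus fix a shape, depending only on $\kappa_0$, for which (\ref{eqn:chernoff}) is at most $4^{-r}$. Then $\Pb(D_v>Km)\ge1/2$, and (\ref{eqn:poissonupper}) gives $\E[D_v]\ge2\Pi$ along the subsequence.
\end{Proof}

For example, the shape has no first-order effect on complete graphs, on hypercubes, or on rings in which each node gossips with a growing number of neighbors.

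On the ordinary ring the effect can be computed, which sharpens the order $\sqrt n$ of \cite{su26} in the identically distributed case. As in \cite{su26}, let the source links be Poisson with rate $\lambda/n$. Let the gossip links have mean $2/\lambda$ and a shape with variance $c^2$, so that their weights have mean $a=(1+c^2)/\lambda$. Write $G_j$ for the shortest path length from node $j$ to $v$ over gossip links. Then
\begin{align}
\Pb(D_v>x\sqrt n)=\E\Big[\exp\Big(-\frac\lambda n\sum_j(x\sqrt n-G_j)^+\Big)\Big].
\end{align}
By the law of large numbers on each side of $v$, the sum divided by $n$ tends to $x^2/a$ in probability. So the left side tends to $\exp(-\lambda x^2/a)$. Also, $D_v$ is at most the least source weight among $\lceil\sqrt n\rceil$ consecutive nodes next to $v$, plus the sum of $\lceil\sqrt n\rceil$ gossip weights. This bound, divided by $\sqrt n$, is uniformly integrable. Therefore
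\begin{align}
\E[D_v]\sim\frac{\sqrt{\pi(1+c^2)n}}{2\lambda}.
\end{align}
For $c=1$, this is the Poisson value $\sqrt{\pi n/2}/\lambda$ of \cite{bbu22}.

\section{Numerical Results}\label{sect:numerical}

The values in this section are exact evaluations of the formulas above; no simulation is used.

We first take the triangle with links $(0,1)$, $(1,2)$ and $(0,2)$, with a common distribution of mean one. For $v=2$,
\begin{align}
\E[D_2]=\int_0^\infty\Pb(Z_{02}>x)\,\Pb(Z_{01}+Z_{12}>x)\,dx .
\end{align}
Here $\cB$ is empty and $\Phi(\bm\mu)=11/24$, so the range in (\ref{eqn:range}) runs from $11/24$ to $11(1+\sigma^2)/24$. Table~\ref{table1} compares three distributions. In the last row, $\Pb(Y>y)=(1+y)^{-2}$. Each of the two paths alone then has infinite expected age, while together they give $\pi^2/6$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
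\hline
distribution&$\sigma^2$&direct link only&$\E[D_2]$&upper bound\\
\hline\hline
$\mathcal U_{[0,2]}$&$1/3$&$2/3$&$181/315$&$11/18$\\
\hline
exponential&$1$&$1$&$3/4$&$11/12$\\
\hline
Lomax&$\infty$&$\infty$&$\pi^2/6$&$\infty$\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Limiting expected age in the triangle network.}
\label{table1}
\end{table}

The age is not monotone in the variance. By Theorem~\ref{thm:range}, distributions with variance one come arbitrarily close to $11/24\approx0.458$. This is below the value $181/315\approx0.575$ of the uniform distribution, whose variance is $1/3$.

Next, we take an $n$-hop line in which all links have finite variance and the same span $d$. Number the links $1,\dots,n$ from the source. In (\ref{eqn:g}), the phase term of link $n$ is uniform on $[0,d)$, and that of link $i<n$ equals $(\phi_{i+1}-\phi_i)\bmod d$. Since $\E[d\lfloor Z_i/d\rfloor]=\E[Z_i]-d/2$, the time-average age is
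\begin{align}
\sum_{i=1}^n\frac{\E[Y_i^2]}{2\E[Y_i]}+\sum_{i=1}^{n-1}\Big(\big((\phi_{i+1}-\phi_i)\bmod d\big)-\frac d2\Big).
\end{align}
With equal offsets, this is smaller than (\ref{eqn:tree}) by $(n-1)d/2$.

Finally, pairwise irrational ratios do not restore (\ref{eqn:tree}). Take a $3$-hop line with zero offsets and periods $2-\sqrt2$, $1$ and $\sqrt2$, listed from the source. The first rate is the sum of the other two. If the lag on the middle link is $z$, which is uniform on $[0,1)$, then the lag on the first link is $(2-\sqrt2)(1-z/\sqrt2)$. The time-average age is therefore $3-\sqrt2\approx1.586$, whereas (\ref{eqn:tree}) would give $1.5$.

\end{document}
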